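\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ito}{I\times\Omega}
\newcommand{\oI}{\overline{I}}
\newcommand{\oO}{\overline{\Omega}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
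\title[A non-smooth PDE-ODE system under almost every load]{Spatial regularity and a priori error estimates for a non-smooth coupled PDE-ODE system under almost every load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how smooth the local damage in a simplified gradient enhanced damage model is under a typical load. The model couples an elliptic PDE with an ODE containing the $\max$-operator, and the damage need not belong to $H^{3/2}(\Omega)$. For a strictly inactive initial state in $H^2(\Omega)$, we show that almost every load in $H^1_{\{0\}}(0,T;L^2(\Omega))$, in the sense of prevalence, produces a damage in $H^s(\Omega)$ for all $s<2$. The dG(0)cG(1) states then converge with order $\tau+h^s$. The regularity holds uniformly under all corrections of the load in a bounded subset of $H^2(0,T;C(\overline\Omega))$. Hence, for almost every reference load in the control cost, it holds at every locally optimal control for all desired states. Under quadratic growth, variationally discretized controls then converge with order $\tau^{1/2}+h^{s/2}$. For spatially smooth data and loads that are $\theta$-H\"older continuous in time, $0<\theta\le1$, we determine the exact Sobolev exponent: it equals $\frac32+\frac1{2\theta}$ for almost every load that causes damage.
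\end{abstract}
\maketitle

\section{Introduction}

This paper is concerned with the spatial regularity of the state $d$ in the system
\begin{align}
-\alpha\Delta\varphi(t)+\beta\varphi(t)&=\beta d(t)+l(t)\quad\text{in }\Omega,
&\varphi(t)&=0\quad\text{on }\partial\Omega,\label{eq:pde}\\
\partial_td(t)&=\tfrac1\delta\max\{\beta(\varphi(t)-d(t))-r,0\},
&d(0)&=d_0,\label{eq:ode}
\end{align}
for $t\in I=(0,T)$. We also consider the minimization of
\begin{equation}\label{eq:objective}
\cJ(l)=\frac12\|\varphi-\varphi_d\|^2_{L^2(\ito)}+\frac12\|d-d_d\|^2_{L^2(\ito)}
+\frac{\alpha_l}2\|\partial_t(l-l_d)\|^2_{L^2(\ito)}
\end{equation}
over the control space
\[
\cL=H^1_{\{0\}}(0,T;L^2(\Omega))=\{l\in H^1(I;L^2(\Omega)):l(0)=0\},
\]
where $l_d\in\cL$ is a reference load. The system is a simplified version of the damage model of \cite{DH}, with local damage $d$ and nonlocal damage $\varphi$.

Holtmannsp\"otter and R\"osch \cite{HR} analyzed the dG(0)cG(1) discretization of this problem. They proved the order $\tau+h^s$ for the states and, under quadratic growth, the order $\tau^{1/2}+h^{s/2}$ for the controls, for all $s<\frac32$. Their analysis is written for $l_d=0$, and their experiments use $l_d\ne0$. The bound on $s$ arises because $\max$ acts on $H^s(\Omega)$ only for $s<\frac32$, see \cite{RS}, and higher regularity is regarded in \cite[Remark 3.13]{HR} as a special case. However, $d$ is a time integral. A kink of $\partial_td$ is inherited by $d$ if it stays in place, but it is smeared out if it moves. We therefore ask: \emph{how smooth is the damage under a typical load, and can optimization bring the kinks back?}

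We assume that $d_0\in H^2(\Omega)$ is strictly inactive, which includes $d_0=0$, and understand ``almost every'' in the sense of prevalence. There are three main results.

First, for almost every $l\in\cL$ the damage belongs to $H^s(\Omega)$ for all $s<2$. This remains true, with uniform bounds, after adding \emph{any} correction from a bounded subset of $H^2(I;C(\oO))\cap\cL$ (Theorem~\ref{thm:uniform}). Consequently, the unmodified scheme of \cite{HR} converges with almost second order in space for both states (Theorem~\ref{thm:fe}).

Second, the cost term in \eqref{eq:objective} gives $\overline l-l_d$ exactly the two time derivatives which this result requires. Thus, for almost every $l_d$, every locally optimal damage belongs to $H^s(\Omega)$ for all $s<2$, whatever $\varphi_d$, $d_d$ and $\alpha_l$ are. Under quadratic growth, the spatial order for the variational discretization of the control improves from $\frac34-\eps$ to $1-\eps$ (Theorem~\ref{thm:control}). The choice $l_d=0$ is not covered, see Section~\ref{sec:examples}.

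Third, let the data be smooth in space and let the load be $\theta$-H\"older continuous in time, $0<\theta\le1$. For almost every such load that causes damage,
\[
\sup\{s:d(T)\in H^s(\Omega)\}=\frac32+\frac1{2\theta}
\]
(Theorem~\ref{thm:exact}). So a load that is rougher in time produces a damage that is smoother in space. The case $\theta=1$ shows that the threshold $2$ is not caused by a lack of spatial regularity of the data.

We comment on related work. The linear version of the model is treated in \cite{HRV}, and optimality conditions for the non-smooth one are derived in \cite{Betz}. For a non-smooth quasilinear control problem, error estimates are obtained in \cite{CNR} under assumptions on a level set of the optimal state. We make no assumption of this kind.

The smoothing mechanism is that of regularization by noise. Catellier and Gubinelli \cite{CG} studied averaging along irregular paths. Galeati and Gubinelli \cite{GG1,GG2} showed that averaging along almost every $\theta$-H\"older path gains almost $\frac1{2\theta}$ derivatives. The regularity half of Theorem~\ref{thm:exact} is the counterpart of their result for \eqref{eq:pde}--\eqref{eq:ode}, and we take from them the use of a random path as a witness of prevalence. Two further points appear to be new. One is the matching upper bound for the regularity of the solution of the nonlinear system. The other is the uniformity in Theorem~\ref{thm:uniform}. An optimal control depends on the future of $l_d$, so results for adapted perturbations do not apply to it. Stability under smoother perturbations is studied in \cite{CG,GG2,RT}. The general bounds of \cite{CG} and \cite[Section 5.4]{GG2} lose part of the exponent for perturbations of finite smoothness. Here we retain the whole range $s<2$, for corrections which also depend on $x$.

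Several known ideas enter the proofs. We compare exponential tail bounds with the size of a net, as Davie does in \cite{Davie}. We derive an $L^1$-bound for second derivatives from a one-sided bound, cf.\ Savar\'e \cite{Savare}. The upper bound uses the antichain argument of Erd\H os \cite{Erdos}, and Proposition~\ref{prop:smooth} follows Kaufman's proof of the projection theorem \cite{Kaufman}.

Section~\ref{sec:prelim} contains the setting and the random perturbations of the load. The regularity results are proven in Section~\ref{sec:reg}. Sections~\ref{sec:fe} and~\ref{sec:control} treat the discretization of the state equation and of the control problem. We close with two explicit examples.

\section{Properties of the coupled PDE-ODE system}\label{sec:prelim}

\subsection{Setting and basic estimates}
Let $\Omega\subset\R^N$, $N\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $T,\alpha,\beta,\delta,r>0$. We write $\kappa=\beta/\delta$ and $z^+=\max\{z,0\}$. The spatial $L^2$-norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$, and a subscript $\ito$ marks their space-time versions. Let $A=-\alpha\Delta+\beta$. Its inverse
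\[
K\colon L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)\hookrightarrow C^{0,1/2}(\oO)
\]
is bounded, symmetric and order preserving. We use the interior $W^{k,p}$-estimates for $K$ without further comment. The following assumption is in force throughout.

\begin{assumption}\label{ass:initial}
The initial state $d_0\in H^2(\Omega)$ is strictly inactive, that is, there is $c_0>0$ with $u_0:=\beta Kd_0-d_0-r/\beta\le-2c_0$ on $\oO$.
\end{assumption}

In terms of $e=d-d_0$ and $\psi=\varphi-d_0-r/\beta$, the system reads
\begin{equation}\label{eq:system}
\partial_te=\kappa u^+,\qquad e(0)=0,\qquad u=\psi-e,\qquad\psi=u_0+K(l+\beta e).
\end{equation}
For $l\in C(\oI;L^2(\Omega))$ it has a unique solution $e\in C^1(\oI;C(\oO))$ by the Picard--Lindel\"of theorem, and $e\ge0$. We write $d_l$ for the damage produced by $l$. The time spent near the kink of $\max$ is denoted by
\[
m_\sigma[u](x)=|\{t\in I:|u(t,x)|\le\sigma\}|.
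\]

If $\dot z=\kappa\vartheta(w-z)$ with $z(0)=0$ and $0\le\vartheta\le1$, then
\begin{equation}\label{eq:voc}
z(t)=\int_0^t\kappa\vartheta(t')\exp\Big(-\kappa\int_{t'}^t\vartheta\Big)w(t')\,dt',
\qquad|z(t)|\le\min\Big\{\sup_{[0,t]}|w|,\ \kappa\int_0^t|w|\Big\}.
\end{equation}
For $\psi\in C(\oI)$, let $D\psi$ solve $\dot e=\kappa(\psi-e)^+$, $e(0)=0$. Since $D\psi\ge0$, it depends only on $\psi^+$. We define $D_\eps\psi$ by replacing $(\cdot)^+$ with a function $f_\eps\in C^2(\R)$ such that
\[
f_\eps=0\text{ on }(-\infty,0],\qquad f_\eps'=1\text{ on }[\eps,\infty),\qquad0\le f_\eps''\le2/\eps.
\]
The regularization $\max_\eps$ of \cite{HR} is an example. For either operator, the difference of two outputs satisfies \eqref{eq:voc} with $w$ the difference of the inputs. Moreover, $|D\psi-D_\eps\psi|\le\kappa T\eps$. On functions of $(t,x)$ both operators act for each $x$ separately, so that $e=D\psi$ in \eqref{eq:system}.

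\begin{lemma}\label{lem:basic}
Let $(e,u)$ and $(\tilde e,\tilde u)$ belong to the loads $l$ and $\tilde l$, and let $w=K(l-\tilde l)$.
\begin{itemize}
\item[(i)] We have $\|(e-\tilde e)(t)\|_\infty+\|(u-\tilde u-w)(t)\|_\infty\le C\int_0^t\|w\|_\infty$.
\item[(ii)] If $w\in C^1(\oI;C(\oO))$, $w(0)=0$ and $\partial_tw\ge0$, then $u-\tilde u\ge\exp(-\kappa T)w$.
\item[(iii)] Let $0<\theta\le1$. For every bounded set of loads in $C^{0,\theta}(\oI;L^2(\Omega))$ with $l(0)=0$, there is a compact set $\cK=[t_*,T]\times\Omega'\subset(0,T]\times\Omega$ such that $u\le\psi\le-c_0$ outside $\cK$ for all these loads.
\end{itemize}
\end{lemma}
\begin{proof}
Item (i) follows from Gronwall's inequality. For (ii), write $u^+-\tilde u^+=\vartheta(u-\tilde u)$ with $0\le\vartheta\le1$. Then $z=\exp(\kappa t)(u-\tilde u)$ solves
\[
\partial_tz=\exp(\kappa t)\partial_tw+\kappa(1-\vartheta)z+\kappa\beta K(\vartheta z),\qquad z(0)=0.
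\]
The Picard iterates starting from zero are nonnegative. Hence $z\ge0$, and integration gives $z\ge w$. In (iii), the functions $K(l+\beta e)$ are equicontinuous on $\oI\times\oO$ and vanish for $t=0$ and on $\partial\Omega$. The claim follows from Assumption~\ref{ass:initial}.
\end{proof}

\subsection{Prevalence and random loads}\label{sec:random}
\begin{definition}[\cite{HSY}]
A Borel subset $\cN$ of a Fr\'echet space is shy if some compactly supported Borel probability measure vanishes on all translates of $\cN$. A property holds for almost every element if it holds outside a shy set.
\end{definition}

Shy sets have empty interior, and countable unions of shy sets are shy \cite{HSY}. We may therefore argue locally. Let $|\cdot|$ be a continuous norm on the space of loads. A Borel set $\cN$ is shy if, for each $\rho\in\mathbb N$, there is a random load $l_\eta$ with compactly supported law such that
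\begin{equation}\label{eq:witness}
|l_\eta|\le1\qquad\text{and}\qquad\Prob(l+l_\eta\in\cN)=0\quad\text{whenever }|l|\le\rho.
\end{equation}
Indeed, \eqref{eq:witness} shows that $\cN\cap\{|l|\le\rho-1\}$ is shy. All exceptional sets below are Borel, because $l\mapsto\|d_l(t)\|_{H^s(\Omega)}\in[0,\infty]$ is lower semicontinuous, and so is any supremum of such maps.

Given $\rho$, we take $\cK$ from Lemma~\ref{lem:basic}(iii) for a ball containing all loads that occur in the argument. We fix a smooth cutoff $0\le\chi\le1$ with compact support in $(0,T]\times\Omega$, which is nondecreasing in $t$ and equals $1$ near $\cK$. Our random loads have the form
\[
l_\eta=\eta(t)A\chi,\qquad\text{so that}\qquad Kl_\eta=\eta\chi.
\]
For $0<\theta\le1$ and $\gamma>0$, set $\ell_j=2^{-j}T$, $a_j=\nu2^{-j(\theta+\gamma)}$ and
\begin{equation}\label{eq:eta}
\eta(t)=\nu\xi_*+\sum_{j=1}^\infty a_j\sum_{i=0}^{2^j}\xi_{j,i}\,b_{j,i}(t),
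\qquad b_{j,i}(t)=(1-|t/\ell_j-i|)^+.
\end{equation}
The coefficients $\xi_*,\xi_{j,i}$ are independent. They have a common smooth even density $\varpi$ supported in $\{\frac12\le|\xi|\le1\}$. The series converges in $C^{0,\theta}(\oI)$, uniformly for all coefficients in $[-1,1]$. Thus $\eta$ ranges in a compact subset of this space. We choose $\nu\in(0,1]$ so small that $|\eta|\le1$ and $|l_\eta|\le1$ for all such coefficients.

Fix a level $j$. The intervals $I_i=\{t\in\oI:b_{j,i}(t)\ge\frac12\}$ have length at most $\ell_j$ and partition $\oI$ up to endpoints. We treat even and odd $i$ separately. For a fixed parity, let $\cG$ be the $\sigma$-algebra generated by all coefficients except the $\xi_{j,i}$ of this parity. Let $\cF_i$ be generated by $\cG$ and the $\xi_{j,i'}$ with $i'\le i$, and put $\E_i=\E[\,\cdot\mid\cF_{i-2}]$. The restriction of $\eta$ to $[0,\max I_i]$ is $\cF_i$-measurable.

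\begin{lemma}\label{lem:smallball}
Let $0<\sigma$, and consider one of the following situations:
\begin{itemize}
\item[(a)] $u$ belongs to the load $l+l_\eta$, where $l$ is deterministic, $|l|\le\rho$, and $\sigma<c_0$;
\item[(b)] $u=\psi-D_\eps\psi$, where $\psi-\eta$ is deterministic and continuous.
\end{itemize}
There is $j_0$, depending only on $\Omega,T,\alpha,\beta,\delta$, such that
\begin{equation}\label{eq:smallball}
\E_i\one_{\{|u(t,x)|\le\sigma\}}\le C_*\frac\sigma{a_j}
\qquad\text{for }j\ge j_0,\ t\in I_i,\qquad C_*:=8\max\varpi.
\end{equation}
In situation (a), we also have $\Prob(|u(t,x)|\le\sigma)\le C\sigma$ for all $(t,x)$.
\end{lemma}
\begin{proof}
In (a) we may assume $(t,x)\in\cK$. The value $u(t,x)$ is a function of $\xi_{j,i}$ and of $\cF_{i-2}$-measurable variables. Raising $\xi_{j,i}$ by $z>0$ raises it by at least $za_j(\frac12-C\ell_j)\ge za_j/4$, by Lemma~\ref{lem:basic}(i) or by \eqref{eq:voc}. Hence $|u(t,x)|\le\sigma$ confines $\xi_{j,i}$ to an interval of length $8\sigma/a_j$. The last assertion follows in the same way by varying $\xi_*$ and using Lemma~\ref{lem:basic}(ii).
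\end{proof}

We will combine this with a standard tail bound, cf.\ \cite{Freedman}.
\begin{lemma}\label{lem:tail}
For $i$ of the fixed parity, let $X_i$ be $\cF_i$-measurable with $0\le X_i\le L$, where $L$ is $\cG$-measurable. For $\lambda>0$, with probability at least $1-\exp(-\lambda)$,
\[
\sum_iX_i\le2\sum_i\E_iX_i+\lambda L.
\]
\end{lemma}
\begin{proof}
By conditioning on $\cG$ and scaling we may take $L=1$. Since $\exp(z)\le1+2z$ on $[0,1]$, we have $\E_i\exp(X_i-2\E_iX_i)\le1$. The product of these exponentials therefore has expectation at most $1$. Markov's inequality concludes the proof.
\end{proof}

\section{Spatial regularity of the local damage}\label{sec:reg}

\subsection{Loads in the control space}
Let $\cW=\{v\in H^2(I;C(\oO)):v(0)=0\}$ be the space of corrections.

\begin{theorem}\label{thm:uniform}
Let Assumption~\ref{ass:initial} hold. Almost every $l\in\cL$ satisfies
\begin{equation}\label{eq:uniform}
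\sup_{\|v\|_\cW\le\rho}\ \sup_{t\in\oI}\|d_{l+v}(t)\|_{H^s(\Omega)}<\infty
\qquad\text{for all }s<2\text{ and }\rho>0.
\end{equation}
\end{theorem}

We first prove an estimate on a single line, with the nonlocal term treated as an arbitrary correction. In this subsection $\eta$ is given by \eqref{eq:eta} with $\theta=1$ and $0<\gamma<1$. For $0<\eps<1$, we write $X\preceq Y$ or $X=O_\eps(Y)$ if $X\le C\eps^{-c\gamma}Y$. Here $c$ is an absolute constant. The constant $C$ may depend on $\gamma$, but not on $\eps$, on the realization of $\eta$, or on the quantities $g,G,V$ below.

Let $J$ be a bounded interval and
\[
\cV_\eps=\{V\in H^2(I;H^2_0(J)):\|V\|_{H^2(I;H^2(J))}\le\eps^{-\gamma}\}.
\]
The space $H^2(I;H^2(J))$ has dominating mixed smoothness $2$. The $k$-th entropy number of its embedding into $C(\oI\times\overline J)$ is $O(k^{-2})$ up to a power of $\log k$, see \cite{Belinsky} or \cite[Chapter 6]{DTU}. The periodic result stated there transfers by extension in each variable. Hence, for $\eps\le\sigma\le1$, the set $\cV_\eps$ contains a $\sigma$-net $\cV_{\eps,\sigma}$ in the maximum norm with
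\begin{equation}\label{eq:entropy}
\log\#\cV_{\eps,\sigma}\le C(\eps^{-\gamma}/\sigma)^{1/2+\gamma/8}\le C\eps^{-3\gamma/4}\sigma^{-1/2}.
\end{equation}

\begin{proposition}\label{prop:line}
Let $g$ be deterministic with $g+1\in C(\oI;H^2_0(J))$. Assume that $|g_x|\le G$ and $\sup_t\|g_{xx}(t)\|_{L^2(J)}\le G^2$, where $1\le G\le1/\eps$. With probability at least $1-C\eps^2$,
\[
\sup_{V\in\cV_\eps}\ \sup_{t\in\oI}\|\partial_{xx}D_\eps(g+\eta+V)(t)\|_{L^2(J)}\preceq G^2.
\]
\end{proposition}
\begin{proof}
We may assume that $\eps$ is small. All spatial norms refer to $J$. We write $f=f_\eps$, $\psi=g+\eta+V$, $e=D_\eps\psi$, $u=\psi-e$ and
\[
Q_\sigma(x)=\frac1\sigma\int_I\one_{\{|u|\le\sigma\}}\,u_x^2\,dt.
\]

\emph{Step 1: Deterministic bounds.} This step is valid for every continuous $\eta$. Differentiation of the ODE gives
\[
\partial_te_x=\kappa f'(u)(\psi_x-e_x),\qquad
\partial_te_{xx}=\kappa f'(u)(\psi_{xx}-e_{xx})+\kappa f''(u)u_x^2.
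\]
By \eqref{eq:voc}, we have $|u_x|\preceq G$, and $e_x=u_x=0$ on $\partial J$. Since $0\le f''\le\frac2\eps\one_{[0,\eps]}$,
\begin{equation}\label{eq:exx}
-\kappa\int_I|\psi_{xx}|\,dt\le e_{xx}(t)\le\kappa\int_I|\psi_{xx}|\,dt+2\kappa Q_\eps.
\end{equation}
Thus it suffices to prove $\|Q_\eps\|\preceq G^2$. The lower bound in \eqref{eq:exx} and $\int_Je_{xx}\,dx=0$ imply $\|u_{xx}(t)\|_{L^1}\preceq G^2$. Integration by parts then gives, for all $\sigma>0$ and all $t$,
\begin{equation}\label{eq:mass}
\frac1\sigma\int_J\one_{\{|u|\le\sigma\}}u_x^2\,dx
=-\frac1\sigma\int_J\max\{-\sigma,\min\{u,\sigma\}\}\,u_{xx}\,dx\preceq G^2.
\end{equation}

\emph{Step 2: Comparison of two scales on a net.} Fix an integer $n\ge j_0$ with $2^{n\gamma}\ge C_1:=1280C_*$, and put $\sigma_k=10a_{nk}$ for $k\ge1$. Then
\begin{equation}\label{eq:loss}
C_1^k\le C\sigma_k^{-\gamma}\preceq1\qquad\text{as long as }\sigma_k\ge\eps.
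\end{equation}
Consider $k$ with $\sigma_{k+1}\ge\eps$, and abbreviate
\[
j=nk,\qquad a=a_j,\qquad\ell=\ell_j,\qquad\sigma=\sigma_{k+1},\qquad\lambda=\eps^{-\gamma}\sigma^{-1/2}.
\]
We have $\sigma\le a\le C\sigma$ and $\ell\le Ca^{1-\gamma}\preceq\sigma$.

Fix $V^*\in\cV_{\eps,\sigma}$ and a parity. Let $u^*$ be the function $u$ for $V=V^*$. Let $u^0$ be the same function when the coefficients $\xi_{j,i}$ of this parity are replaced by zero. Then $u^0$ is $\cG$-measurable and $|u^*-u^0|\le2a$. By \eqref{eq:smallball}, for $t\in I_i$,
\begin{equation}\label{eq:twoscales}
\one_{\{|u^*|\le4\sigma\}}\le\one_{\{|u^0|\le6a\}},\qquad
\E_i\one_{\{|u^*|\le4\sigma\}}\le4C_*\frac\sigma a\,\one_{\{|u^0|\le6a\}}.
\end{equation}
We apply Lemma~\ref{lem:tail} in two ways.

Since $|u_x|\le C\eps^{-1}$, there is a deterministic grid of at most $C\eps^{-2}$ points with the following property. Each $x\in J$ has a grid point $x^*$ with $|u(t,x)-u(t,x^*)|\le\sigma$ for all $t$, $V$ and $\eta$. For each $x^*$, with probability at least $1-\exp(-\lambda)$,
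\begin{equation}\label{eq:event1}
\sum_i|\{t\in I_i:|u^*(t,x^*)|\le4\sigma\}|\le8C_*\frac\sigma a\,m_{6a}[u^0](x^*)+\lambda\ell.
\end{equation}

Next, define the nonnegative functions of $x$
\[
q_i=\frac1\sigma\int_{I_i}\one_{\{|u^*|\le4\sigma\}}|u^0_x|^2\,dt,\qquad
\overline q_i=\frac1a\int_{I_i}\one_{\{|u^0|\le6a\}}|u^0_x|^2\,dt,
\]
and let $q$ and $\overline q$ be their sums over the parity class. The $\overline q_i$ are $\cG$-measurable. By \eqref{eq:twoscales}, we have $q_i\le C\overline q_i$ and $\E_iq_i\le4C_*\overline q_i$. Step 1 applied to $u^0$ yields $\|\overline q_i\|_{L^1}\preceq\ell G^2$ and $\|\overline q_i\|_\infty\preceq G^2$. Hence $\sum_i\|q_i\|^2\preceq G^4$, and $X_i=(q_i,\sum_{i'<i}q_{i'})$ satisfies
\[
0\le X_i\preceq\ell G^2\|\overline q\|_\infty,\qquad\sum_i\E_iX_i\le4C_*(\overline q,q).
\]
As $\|q\|^2=\sum_i\|q_i\|^2+2\sum_iX_i$, with probability at least $1-\exp(-\lambda)$ we have
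\begin{equation}\label{eq:event2}
\|q\|^2\le16C_*\|\overline q\|\,\|q\|+O_\eps\big(G^4+\lambda\ell G^2\|\overline q\|_\infty\big).
\end{equation}

By \eqref{eq:entropy}, there are at most $C\eps^{-2}\exp(C\eps^{\gamma/4}\lambda)$ such events for each $k$. There are $O(|\log\eps|)$ values of $k$, and $\lambda\ge\eps^{-\gamma}$. Therefore \eqref{eq:event1} and \eqref{eq:event2} hold for all $k$, $V^*$, $x^*$ and both parities with probability at least $1-C\eps^2$. The rest of the proof takes place on this event.

\emph{Step 3: Occupation times.} Let $V\in\cV_\eps$ be arbitrary. For each $k$ choose $V^*\in\cV_{\eps,\sigma}$ with $|V-V^*|\le\sigma$. Then $|u-u^*|\le2\sigma$ and $|u-u^0|\le4a$. In particular,
\begin{equation}\label{eq:inclusions}
|u(t,x)|\le\sigma\ \Rightarrow\ |u^*(t,x)|,|u^*(t,x^*)|\le4\sigma,
\qquad|u^0|\le6a\ \Rightarrow\ |u|\le\sigma_k.
\end{equation}
Put $M_k=\sigma_k^{-1}\sup_xm_{\sigma_k}[u](x)$. Adding \eqref{eq:event1} for the two parities gives
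\[
M_{k+1}\le160C_*M_k+O_\eps(\sigma_{k+1}^{-1/2}).
\]
Since $M_1\le C$, iteration and \eqref{eq:loss} show that
\begin{equation}\label{eq:occupation}
M_k\preceq\sigma_k^{-1/2}\qquad\text{whenever }\sigma_k\ge\eps.
\end{equation}

\emph{Step 4: The bound for $Q_\eps$.} By \eqref{eq:inclusions} and \eqref{eq:occupation}, we have $\|\overline q\|_\infty\preceq G^2\sigma^{-1/2}$. Moreover, $\lambda\ell\sigma^{-1/2}=\eps^{-\gamma}\ell/\sigma\preceq1$. This is where the exponent $\frac12$ in \eqref{eq:entropy} is needed. Now \eqref{eq:event2} implies
\begin{equation}\label{eq:qq}
\|q\|\le16C_*\|\overline q\|+O_\eps(G^2).
\end{equation}
It remains to compare the weights $u_x$ and $u^0_x$. If $e^0$ belongs to $u^0$, then $z=e_x-e^0_x$ solves
\[
\partial_tz=\kappa f'(u)(V_x-V^*_x-z)+\kappa\big(f'(u)-f'(u^0)\big)u^0_x.
\]
The last term vanishes where $|u|>5a$, because $\eps\le a$. The Gagliardo--Nirenberg inequality $\|w_x\|_\infty\le C\|w\|_\infty^{1/3}\|w\|_{H^2}^{2/3}$ gives $|V_x-V^*_x|\preceq\sigma^{1/3}$. Consequently,
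\[
|u_x-u^0_x|\preceq\sigma^{1/3}+G\,m_{5a}[u]\preceq G\sigma^{1/3}.
\]
By \eqref{eq:occupation}, we have $(M_k+M_{k+1})G^2\sigma^{2/3}\preceq G^2$. Together with \eqref{eq:inclusions}, this yields the pointwise bounds
\[
Q_{\sigma_{k+1}}\le2q^{\rm even}+2q^{\rm odd}+O_\eps(G^2),\qquad
\overline q\le20\,Q_{\sigma_k}+O_\eps(G^2).
\]
Inserting \eqref{eq:qq}, we arrive at
\[
\|Q_{\sigma_{k+1}}\|\le C_1\|Q_{\sigma_k}\|+O_\eps(G^2).
\]
We iterate, starting from $Q_{\sigma_1}\preceq G^2$, and use \eqref{eq:loss}. For the last $k$ with $\sigma_k\ge\eps$ we obtain $\|Q_\eps\|\le C\|Q_{\sigma_k}\|\preceq G^2$.
\end{proof}

We denote by $\Delta^k_yw(x)=\sum_{\mu=0}^k(-1)^\mu\binom k\mu w(x-\mu y\mathbf e_1)$ the $k$-th difference in the first coordinate. The function $e$ is extended by zero outside $\Omega$.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
By countability we may fix $s\in(0,2)$ and the radius of the ball in $\cW$. We verify \eqref{eq:witness} with the norm of $\cL\hookrightarrow C^{0,1/2}(\oI;L^2(\Omega))$. Let $e,\psi,u$ belong to the load $l+l_\eta+v$, and let $\cK$ be chosen for all these loads.

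Take a smooth cutoff $0\le\zeta\le1$ which equals $1$ on $\cK$ and is supported in $\{\chi=1\}$. On $\oI\times\R^N$ we have
\[
\tilde\psi:=\zeta\psi+(1-\zeta)(\eta-1)=g+\eta+V,
\]
where
\[
g=\zeta(u_0+Kl+1)-1,\qquad V=\zeta K(v+\beta e).
\]
The positive parts of $\tilde\psi$ and $\psi$ agree on $\Omega$, and $\tilde\psi\le0$ elsewhere. Hence $e=D\tilde\psi$.

The function $u$ is bounded in $H^1(I;C(\oO))$, and $|\partial_{tt}e|\le\kappa|\partial_tu|$ almost everywhere. Therefore
\begin{equation}\label{eq:Vp}
\|V\|_{H^2(I;W^{2,p}(\R^N))}\le C_p\qquad\text{for }2\le p<\infty,
\end{equation}
uniformly in $v$ and $\eta$. Choose $J$ with $\oO\subset J^N$, write $x=(x_1,x')$, and set
\[
G(x')=1+\sup_{t,x_1}|\partial_1g|+\sup_t\|\partial_{11}g(t,\cdot,x')\|_{L^2(J)}^{1/2}.
\]
We have $g(0)=-1$ and $\partial_tg\in L^2(I;H^2(\R^N))$. Since $N\le3$, every $w\in H^1(\R^N)$ satisfies
\[
\int\sup_{x_1}|w|^4\,dx'\le4\|w\|_{L^6}^3\|\partial_1w\|_{L^2}\le C\|w\|_{H^1}^4.
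\]
Applying this to $w=\partial_t\partial_1g$ and using Minkowski's inequality, we find $G\in L^4(J^{N-1})$.

Let $0<y<1$ and $\eps=y^2$. We discard the lines $x'$ of three types.
\begin{itemize}
\item Those with $G(x')>1/\eps$. Their measure is at most $C\eps^4$.
\item Those remaining lines on which the conclusion of Proposition~\ref{prop:line} fails. This set does not depend on $v$, and its expected measure is at most $C\eps^2$.
\item Those with $V(\cdot,\cdot,x')\notin\cV_\eps$. By \eqref{eq:Vp} with $p=2/\gamma$ and the inequalities of Minkowski and Chebyshev, their measure is at most $C\eps^2$ for every $v$ and $\eta$.
\end{itemize}
On the discarded lines we use $|e|\le C$. On all others,
\[
\|\Delta^2_ye(t,\cdot,x')\|_{L^2(\R)}\le C\eps+y^2\|\partial_{11}D_\eps\tilde\psi(t,\cdot,x')\|_{L^2(J)}\preceq\eps G(x')^2.
\]
We square and integrate over $x'$. With an absolute constant $c$, this gives
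\[
\E\sup_v\sup_t\|\Delta^2_ye(t)\|^2_{L^2(\R^N)}\le Cy^{4-c\gamma}.
\]
The same holds in each coordinate direction. The squared $H^s$-norm of $w$ is equivalent to $\|w\|^2$ plus the sum over these directions of $\int_0^1y^{-2s-1}\|\Delta^2_yw\|^2\,dy$. We choose $\gamma$ with $c\gamma<4-2s$ and obtain $\E\sup_v\sup_t\|e(t)\|^2_{H^s}<\infty$. Since $d_0\in H^2(\Omega)$, this proves \eqref{eq:witness}.
\end{proof}

\subsection{The exact exponent for spatially smooth data}
For $0<\theta\le1$, let $\cL_\theta$ be the Fr\'echet space of loads with $l(0)=0$ and $l\in C^{0,\theta}(\oI;C^k(\oO))$ for every $k$.

\begin{theorem}\label{thm:exact}
Let $d_0\in C^\infty(\oO)$ satisfy Assumption~\ref{ass:initial}, let $0<\theta\le1$, and put $s_\theta=\frac32+\frac1{2\theta}$. Almost every $l\in\cL_\theta$ has the following properties.
\begin{itemize}
\item[(i)] $\sup_t\|d_l(t)\|_{H^s(\Omega)}<\infty$ for all $s<s_\theta$.
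\item[(ii)] Either $d_l\equiv d_0$, or $d_l(T)\notin H^s(\Omega)$ for all $s>s_\theta$.
\end{itemize}
\end{theorem}

The loads with $d_l\not\equiv d_0$ form a nonempty open set, so (ii) is not void. We do not decide the endpoint $s=s_\theta$.

In the rest of this section $d_0$ is smooth. We use \eqref{eq:witness} with the norm of $C^{0,\theta}(\oI;L^2(\Omega))$ and a fixed $s$. The functions $e$ and $u$ belong to $l+l_\eta$, and constants may depend on the fixed load $l\in\cL_\theta$.

For (i) we need a more accurate regularization of $\max$. Given $n\in\mathbb N$, choose $\varrho\in C_c^\infty(-1,1)$ with integral $1$ and vanishing moments of orders $1,\dots,n+1$. Put $F=(\cdot)^+*\varrho$ and $R=(\cdot)^+-F$. Then $R$ is Lipschitz continuous and supported in $[-1,1]$. Since $R''$ is the Dirac measure minus $\varrho$, the moments of $R$ of orders $0,\dots,n-1$ vanish. We set $F_\eps=\eps F(\cdot/\eps)$, $R_\eps=\eps R(\cdot/\eps)$ and
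\[
Z_\eps(t,x)=\int_0^tR_\eps(u(t',x))\,dt'.
\]

\begin{lemma}\label{lem:criterion}
Let $\eta$ be any random continuous function with $|\eta|\le1$ and $|l_\eta|\le1$. Suppose that $\E\sup_t|Z_\eps(t,x)|^2\le C\eps^{2\mu}$ for some $\mu>0$, all $x$ and all small $\eps$. Then almost surely $\sup_t\|e(t)\|_{H^s}<\infty$ for all $s<\mu$.
\end{lemma}
\begin{proof}
Let $e^\eps$ solve
\[
\partial_te^\eps=\kappa\chi F_\eps(u^\eps),\qquad e^\eps(0)=0,\qquad u^\eps=u_0+K(l+l_\eta+\beta e^\eps)-e^\eps.
\]
For $\eps<c_0$ we have $u^+=\chi F_\eps(u)+R_\eps(u)$. The $F_\eps$ are uniformly Lipschitz continuous, so Gronwall's inequality gives $\sup_t\|e-e^\eps\|\le C\sup_t\|Z_\eps\|$.

The functions $e^\eps(t)$ are smooth and supported in a fixed compact subset of $\Omega$. On this set, $\|u^\eps(t)\|_{C^k}\le C(1+\|e^\eps(t)\|_{C^k})$. Moreover, $|F_\eps^{(k)}|\le C\eps^{1-k}$ for $k\ge1$. We claim that $\|e^\eps(t)\|_{C^k}\le C\eps^{1-k}$ for $k\ge1$. If this holds for all lower orders, the chain rule gives
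\[
\|\partial_te^\eps(t)\|_{C^k}\le C\|e^\eps(t)\|_{C^k}+C\eps^{1-k},
\]
and Gronwall's inequality proves the claim. Interpolation between $L^2$ and $H^k$ now yields
\[
\E\sup_t\|e^\eps(t)-e^{2\eps}(t)\|_{H^s}\le C\eps^{\mu(1-s/k)-s}.
\]
The exponent is positive for large $k$, and we sum over dyadic $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
We use \eqref{eq:eta} with a small $\gamma$, and take $n\ge1/(\gamma\theta)$. For small $\eps$, choose a level $j$ with $\eps^{1-\gamma}\le a_j\le C\eps^{1-\gamma}$, and write $a=a_j$, $\ell=\ell_j$.

Let $(t,x)\in\cK$ with $t\in I_i$, and let $\tilde u$ be the value of $u(t,x)$ for $\xi_{j,i}=0$. It is $\cF_{i-2}$-measurable. By Lemma~\ref{lem:basic}(i),
\[
|u(t,x)-\tilde u-ab\,\xi_{j,i}|\le Ca\ell,\qquad b:=b_{j,i}(t)\ge\tfrac12.
\]
Taylor expansion of $\varpi$ and the vanishing moments of $R$ give
\[
|\E_iR_\eps(\tilde u+ab\,\xi_{j,i})|
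=\frac{\eps^2}{ab}\Big|\int R(z)\,\varpi\Big(\frac{\eps z-\tilde u}{ab}\Big)dz\Big|
\le C\eps\Big(\frac\eps a\Big)^{n+1}\le C\eps^{1+1/\theta}\le Ca\ell.
\]
Hence $|\E_iR_\eps(u(t,x))|\le Ca\ell$. Outside $\cK$ we have $R_\eps(u)=0$.

Put $Y_i=\int_{I_i}R_\eps(u(t,x))\,dt$. Then $\sum_i|\E_iY_i|\le Ca\ell$ and $\sum_iY_i^2\le C\eps^2\ell\,m_\eps[u](x)$. An incomplete interval $I_i$ contributes at most $C\eps\ell$ to $Z_\eps$. We apply Doob's inequality to the martingale differences $Y_i-\E_iY_i$ for each parity. Since $\E\,m_\eps[u](x)\le C\eps$ by Lemma~\ref{lem:smallball}, we get
\[
\E\sup_t|Z_\eps(t,x)|^2\le C(a^2\ell^2+\eps^3\ell)\le C\eps^{2\mu},
\]
where
\[
\mu=\min\Big\{(1-\gamma)\Big(1+\frac1{\theta+\gamma}\Big),\ \frac32+\frac{1-\gamma}{2(\theta+\gamma)}\Big\}.
\]
As $\theta\le1$, we have $\mu\to s_\theta$ for $\gamma\to0$. Lemma~\ref{lem:criterion} finishes the proof.
\end{proof}

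\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Let $s>s_\theta$, so that $2s\theta>3\theta+1$. Fix an integer $k>s$ and $\gamma>0$ with
\begin{equation}\label{eq:gamma}
2s(\theta-2\gamma)>3\theta+1+3\gamma.
\end{equation}
For a large level $j$ we write
\[
a=a_j,\qquad\ell=\ell_j,\qquad\eps=\ell^{\theta-\gamma},\qquad y=\ell^{\theta-2\gamma},\qquad X(x)=\Delta^k_ye(T,x).
\]
Let $u^0$ be the function $u$ when all coefficients of level $j$ are replaced by zero. For every choice of the coefficients, $|u-u^0|\le Ca$. These functions are uniformly $\theta$-H\"older continuous in $t$. They are also uniformly Lipschitz continuous in $x$ near $\Omega'$, since $\psi$ is and $e=D\psi$.

We call $i$ \emph{pivotal} for $x\in\Omega'$ if
\[
u^0(i\ell,x)>\eps\qquad\text{and}\qquad u^0(i\ell,x-\mu y\mathbf e_1)<-\eps\quad\text{for }\mu=1,\dots,k.
\]
Note that $a+\ell^\theta=o(\eps)$. Hence $u$ has the same signs at these $k+1$ points throughout the support of $b_{j,i}$, for every choice of the coefficients of level $j$.

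\emph{Step 1: A pivotal sign increases $X$.} Let $i$ be pivotal for $x$, and change $\xi_{j,i}$ from $-|\xi_{j,i}|$ to $|\xi_{j,i}|$. The resulting change $z$ of $e$ satisfies $|z|\le Ca\ell$ by Lemma~\ref{lem:basic}(i). By \eqref{eq:voc},
\[
z(T,\cdot)=\int_I\Gamma w\,dt+\int_I\Gamma\,\beta Kz\,dt,
\qquad w=2|\xi_{j,i}|\,a\,b_{j,i}\chi,\qquad
\Gamma=\kappa\vartheta\exp\Big(-\kappa\int_t^T\vartheta\Big).
\]
Here $\vartheta\in[0,1]$ equals $1$ where both versions of $u$ are positive, and $0$ where both are negative.

At $x$, the first integral is at least $2c_1a\ell$, where $c_1=\frac\kappa4\exp(-\kappa T)$. At the other $k$ points it vanishes. For a suitable $C_2$, the function $\vartheta(t,\cdot)$ is constant on the $k+1$ points unless $|u^0(t,x)|\le C_2y$. Moreover, $|Kz|+|\nabla Kz|\le Ca\ell$ near $\Omega'$. So the second integral varies over these points by at most $Ca\ell\,(y+m_{C_2y}[u^0](x))$.

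We call $x$ \emph{regular} if $m_{C_2y}[u^0](x)\le c_2$, where $c_2>0$ is a sufficiently small constant. If $x$ is regular and $j$ is large, changing a pivotal sign from $-$ to $+$ thus raises $X(x)$ by at least $c_1a\ell$. This holds whatever the other signs of level $j$ are.

\emph{Step 2: There are many pivotal indices.} Let $n(x)$ be the number of pivotal indices if $x\in\Omega'$ is regular, and $n(x)=0$ otherwise. Put $\mathbf n=\int_\Omega n(x)\,dx$. We claim that
\begin{equation}\label{eq:many}
\Prob(e\not\equiv0,\ \mathbf n<\eps/\ell)\to0\qquad\text{as }j\to\infty.
\end{equation}

Apply Lemmas~\ref{lem:smallball} and~\ref{lem:tail} on a level $j'$ with $a_{j'}$ comparable to $\sqrt y$, and with $\lambda=\ell_{j'}^{-1/2}$. With probability at least $1-2\exp(-\lambda)$,
\[
m_{C_2y}[u^0](x)\le m_{Cy}[u](x)\le C\sqrt y+2\ell_{j'}^{1/2}.
\]
The expected measure of the set $S$ of irregular points therefore decays faster than any power of $\ell$. By Lemma~\ref{lem:smallball}, the sets $S_i=\{x\in\Omega:|u^0(i\ell,x)|\le\eps\}$ satisfy $\E|S_i|\le C\eps$.

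If $e\not\equiv0$, then $u$ has a positive lower bound on some box $I^*\times B^*$. For large $j$ we then have $u^0>\eps$ on this box. Let $i\ell\in I^*$, and consider the progressions $x+\mathbb Zy\mathbf e_1$, parametrized by $x\in[0,y)\times\R^{N-1}$. Those meeting $B^*$ have measure at least a fixed multiple of $y$. Those meeting $S_i$ have measure at most $|S_i|$. If a progression meets $B^*$ and avoids $S_i$, then $i$ is pivotal for its leftmost point with $u^0(i\ell,\cdot)>\eps$. Summing over $i$, we obtain
\[
\mathbf n\ge c_3\frac y\ell-\sum_i|S_i|-(2^j+1)|S|
\]
for large $j$, where $c_3>0$ is random but independent of $j$. The subtracted terms have expectation at most $C\eps/\ell$, and $y/\eps\to\infty$. Markov's inequality gives \eqref{eq:many}.

\emph{Step 3: Anti-concentration.} We condition on the $\sigma$-algebra $\mathcal H$ generated by the moduli $|\xi_{j,i}|$ and by all coefficients outside level $j$. Then $n(\cdot)$ is fixed, and the signs of level $j$ are independent and uniform.

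Let $n=n(x)\ge1$, and fix also the signs which are not pivotal for $x$. By Step 1, the sign vectors for which $X(x)$ lies in a given half-open interval of length $c_1a\ell$ form an antichain in $\{-,+\}^n$. By Sperner's theorem, their probability is at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le n^{-1/2}$. Consequently,
\[
\Prob\big(|X(x)|\le\ell^\gamma c_1a\ell\sqrt{n(x)}\ \big|\ \mathcal H\big)\le2\ell^\gamma+n(x)^{-1/2}.
\]
Let $B$ be the set of $x$ at which this event occurs. Then
\[
\E\Big[\int_Bn\,dx\ \Big|\ \mathcal H\Big]\le2\ell^\gamma\mathbf n+(|\Omega|\,\mathbf n)^{1/2}.
\]
Since $\theta\le1$, we have $\eps/\ell\to\infty$. On $\{\mathbf n\ge\eps/\ell\}$, the conditional probability of $\int_Bn\,dx>\mathbf n/2$ therefore tends to zero uniformly. If $\mathbf n\ge\eps/\ell$ and $\int_Bn\,dx\le\mathbf n/2$, then
\[
\|X\|^2\ge\tfrac12(\ell^\gamma c_1a\ell)^2\,\mathbf n\ge c_4\ell^{3\theta+1+3\gamma}
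\]
with a deterministic $c_4>0$. Together with \eqref{eq:many}, this shows
\[
\Prob\big(e\not\equiv0,\ \|X\|^2<c_4\ell^{3\theta+1+3\gamma}\big)\to0.
\]
On the other hand, $e(T)\in H^s$ implies $\|X\|^2\le Cy^{2s}\|e(T)\|_{H^s}^2$. By \eqref{eq:gamma}, this is smaller than $c_4\ell^{3\theta+1+3\gamma}$ for all large $j$. Fatou's lemma gives $\Prob(e\not\equiv0,\ e(T)\in H^s)=0$.
\end{proof}

For $\theta>1$ the formula for $s_\theta$ would give less than $2$. However, additional smoothness in time does not push the typical exponent below $2$.

\begin{proposition}\label{prop:smooth}
Let $d_0\in C^\infty(\oO)$ satisfy Assumption~\ref{ass:initial}. For almost every load in $\{l\in C^\infty(\oI\times\oO):l(0)=0\}$, we have $\sup_t\|d_l(t)\|_{H^s(\Omega)}<\infty$ for all $s<2$.
\end{proposition}
\begin{proof}
We replace \eqref{eq:eta} by $\eta_z(t)=\operatorname{Re}\big(z\exp((1+\mathrm i)\Lambda t)\big)$, where $\Lambda$ is large and $z$ is uniform in a small disc of $\mathbb C$. For two parameters with difference $z$, write $u-\tilde u=\eta_z\chi+w$. Then $w(0)=0$ and $\|\partial_tw\|_\infty\le C\|u-\tilde u\|_\infty$. For large $\Lambda$, Gronwall's inequality gives
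\[
\Lambda|w|+|\partial_tw|\le C|z|\exp(\Lambda t)
\]
with $C$ independent of $\Lambda$. Let $(t',x),(t,x)\in\cK$ with $\omega:=\Lambda(t-t')\in(0,1]$. The map
\[
z\mapsto\exp(-\Lambda t')\Big(u(t',x),\ \frac{u(t,x)-u(t',x)}\omega\Big)
\]
differs from the linear map $z\mapsto(\operatorname{Re}\hat z,\operatorname{Re}(q\hat z))$ by a map with Lipschitz constant $C/\Lambda$. Here $\hat z=z\exp(\mathrm i\Lambda t')$ and $q=(\exp((1+\mathrm i)\omega)-1)/\omega$. We have $\operatorname{Im}q\ge1$ and $|q|\le4$. For a fixed large $\Lambda$, the map thus has a uniformly Lipschitz continuous inverse, and
\[
\Prob\big(|u(t',x)|\le\eps,\ |u(t,x)|\le\eps\big)\le\min\{1,C\eps^2/(t-t')\}.
\]
We split $I$ into finitely many intervals of length at most $1/\Lambda$ and integrate. This gives $\E\,m_\eps[u](x)^2\le C\eps^2|\log\eps|$. Since $|Z_\eps|\le C\eps\,m_\eps[u]$, Lemma~\ref{lem:criterion} applies with every $\mu<2$.
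\end{proof}

\section{Numerical analysis of the state equation}\label{sec:fe}

We use the dG(0)cG(1) scheme of \cite{HR}. Let $0=t_0<\dots<t_M=T$ be a partition with step sizes $\tau_m\le\tau$. On a quasi-uniform, shape regular mesh of size $h$, let $X_h$ be the space of continuous piecewise linear functions. We denote by $P_h$ the $L^2$-projection onto $X_h$, and by $K_h$ the Galerkin approximation of $K$ in $X_h\cap H^1_0(\Omega)$. Let $l^m$ be the mean of $l$ over $(t_{m-1},t_m]$. On this interval, the discrete states $(\varphi_{\tau h},d_{\tau h})$ take the values given by $d^0=P_hd_0$ and
\[
\varphi^m=K_h(l^m+\beta d^m),\qquad d^m=d^{m-1}+\kappa\tau_mP_h(\varphi^m-d^m-r/\beta)^+.
\]
From now on $\tau$ is sufficiently small, independently of $h$ and $l$. The scheme is then uniquely solvable by the contraction principle.

The analysis in \cite{HR} passes through the time-discrete damage, which can acquire a kink in every step. We compare with the continuous damage directly.

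\begin{lemma}\label{lem:fe}
For $l\in\cL$ and $0\le s\le2$,
\[
\|\varphi-\varphi_{\tau h}\|_{\ito}+\|d-d_{\tau h}\|_{\ito}
\le C(\tau+h^s)\Big(\|l\|_\cL+\sup_t\|d(t)\|_{H^s(\Omega)}\Big).
\]
\end{lemma}
\begin{proof}
Denote the last factor by $B$ and put $z^m=P_hd(t_m)-d^m$, so that $z^0=0$. We have $\|\partial_td(t)\|\le CB$ and $\|(K-K_h)w\|\le Ch^2\|w\|$. For $t\in(t_{m-1},t_m]$, it follows that
\begin{align*}
\|d(t)-d^m\|&\le\|z^m\|+C(\tau+h^s)B,\\
\|\varphi(t)-\varphi^m\|&\le C\big(h^2B+\|l(t)-l^m\|+\|d(t)-d^m\|\big).
\end{align*}
We integrate \eqref{eq:ode} over one step, apply $P_h$ and subtract the scheme. This gives
\[
\|z^m\|\le\|z^{m-1}\|+\kappa\int_{t_{m-1}}^{t_m}\big(\|\varphi-\varphi^m\|+\|d-d^m\|\big)\,dt.
\]
The means $l^m$ approximate $l$ in $L^2(\ito)$ up to $C\tau B$. The discrete Gronwall inequality yields $\max_m\|z^m\|\le C(\tau+h^s)B$, and the assertion follows.
\end{proof}

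Theorem~\ref{thm:uniform} and Lemma~\ref{lem:fe} give the following error estimate.

\begin{theorem}\label{thm:fe}
Let Assumption~\ref{ass:initial} hold, and let $l\in\cL$ satisfy \eqref{eq:uniform}, as almost every load does. For all $0\le s<2$ and $\rho>0$ there is a constant $C$, independent of $\tau$ and $h$, such that the states for every load $l+v$ with $\|v\|_\cW\le\rho$ satisfy
\[
\|\varphi-\varphi_{\tau h}\|_{\ito}+\|d-d_{\tau h}\|_{\ito}\le C(\tau+h^s).
\]
\end{theorem}

\section{Error estimates for the associated optimal control problem}\label{sec:control}

We return to \eqref{eq:objective} with $\varphi_d,d_d\in L^2(\ito)$ and $\alpha_l>0$. In the variational discretization, one minimizes over $\cL$ the functional $\cJ_{\tau h}$ obtained by inserting the discrete states. Both $\cJ$ and $\cJ_{\tau h}$ are coercive and weakly lower semicontinuous, cf.\ \cite[Section 4]{HR}. They thus have minimizers on $\cL$ and on closed balls. The next lemma shows that an optimal control differs from $l_d$ by an admissible correction.

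\begin{lemma}\label{lem:correction}
Let $l$ be a local minimizer of $\cJ$ or of $\cJ_{\tau h}$ with $\|l\|_\cL\le\rho$. Then $\|l-l_d\|_\cW\le C$, where $C$ depends on $\rho$ and the data, but not on $\tau$ and $h$.
\end{lemma}
\begin{proof}
Put $v=l-l_d$. By Gronwall's inequality, adding $w\in\cL$ to the load changes the states by at most $C\|Kw\|_{\ito}$ in $L^2(\ito)$. We compare $l$ with $l\pm\eps w$ and let $\eps\to0$. This gives
\[
\alpha_l|(\partial_tv,\partial_tw)_{\ito}|\le C\|Kw\|_{\ito}\qquad\text{for all }w\in\cL.
\]
By the Riesz representation theorem, there is $z$ with $\|z\|_{\ito}\le C$ and
\[
\alpha_l(\partial_tv,\partial_tw)_{\ito}=(z,Kw)_{\ito}=(Kz,w)_{\ito}.
\]
Hence $\alpha_l\partial_tv(t)=\int_t^TKz\,dt'$. The claim follows since $K\colon L^2(\Omega)\to C(\oO)$ is bounded.

For $\cJ_{\tau h}$ the same argument applies with $K_h$. This operator is bounded from $L^2(\Omega)$ to $C(\oO)$ uniformly in $h$. Indeed, by an inverse estimate, $K_hz$ differs from the nodal interpolant of $Kz$ by at most $Ch^{2-N/2}\|z\|$ in the maximum norm.
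\end{proof}

\begin{theorem}\label{thm:control}
Let Assumption~\ref{ass:initial} hold. For almost every $l_d\in\cL$, the following is true for all $\varphi_d,d_d\in L^2(\ito)$, all $\alpha_l>0$ and all $0\le s<2$.
\begin{itemize}
\item[(i)] Every local minimizer $\overline l$ of $\cJ$ satisfies $\sup_t\|d_{\overline l}(t)\|_{H^s(\Omega)}<\infty$.
\item[(ii)] Suppose that, for some $\gamma_0>0$ and all $l$ in a closed ball of $\cL$ around $\overline l$,
\[
\gamma_0\|l-\overline l\|^2_{\ito}\le\cJ(l)-\cJ(\overline l).
\]
Let $\overline l_{\tau h}$ minimize $\cJ_{\tau h}$ on this ball. For small $\tau$ and $h$, it is a local minimizer of $\cJ_{\tau h}$, and
\[
\|\overline l-\overline l_{\tau h}\|_{\ito}\le C\big(\tau^{1/2}+h^{s/2}\big)
\]
with $C$ independent of $\tau$ and $h$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $l_d$ satisfy \eqref{eq:uniform}. This property does not involve $\varphi_d$, $d_d$ or $\alpha_l$. Item (i) follows from Lemma~\ref{lem:correction}.

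For (ii), we argue as in \cite[Theorems 4.7 and 4.8]{HR}. The growth condition and the minimality of $\overline l_{\tau h}$ give
\begin{equation}\label{eq:growth}
\gamma_0\|\overline l_{\tau h}-\overline l\|^2_{\ito}
\le\cJ(\overline l_{\tau h})-\cJ(\overline l)
\le(\cJ-\cJ_{\tau h})(\overline l_{\tau h})+(\cJ_{\tau h}-\cJ)(\overline l).
\end{equation}
By \eqref{eq:voc} applied to difference quotients, $\|\nabla e(t)\|\le\kappa\int_I\|\nabla\psi\|\,dt$. Thus Lemma~\ref{lem:fe} with $s=1$ shows that $\cJ_{\tau h}\to\cJ$ uniformly on bounded sets. By \eqref{eq:growth}, we get $\cJ(\overline l_{\tau h})\to\cJ(\overline l)$, and $\overline l_{\tau h}\to\overline l$ in $L^2(\ito)$ and weakly in $\cL$. The tracking terms converge, hence so does the cost term. The convergence is therefore strong in $\cL$.

For small $\tau$ and $h$, the control $\overline l_{\tau h}$ lies in the interior of the ball and is a local minimizer. By Lemma~\ref{lem:correction}, both $\overline l-l_d$ and $\overline l_{\tau h}-l_d$ lie in a fixed ball of $\cW$. Theorem~\ref{thm:fe} bounds the right-hand side of \eqref{eq:growth} by $C(\tau+h^s)$.
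\end{proof}

\section{Examples}\label{sec:examples}

In both examples $d_0=0$ and $0\in\Omega$. We prescribe a smooth $\varphi$ with $\varphi(0)=0$ and compact support in $\Omega$, solve \eqref{eq:ode} for $d$, and set $l=A\varphi-\beta d\in\cL$.

\subsection{A front at rest}
Let $\zeta_1,\zeta_2\in C_c^\infty(\Omega)$ take values in $[0,1]$, with $\zeta_1=1$ near $0$ and $\zeta_2=1$ on the support of $\zeta_1$. Let $a$ and $b$ be smooth nondecreasing functions with $a=0$ on $[0,T/2]$, $a(T)>0$, $b(0)=0$ and $b=1$ on $[T/2,T]$. Then \eqref{eq:ode} is satisfied by
\[
\varphi=\frac r\beta\,b(t)\zeta_2+\Big(a(t)+\frac{\dot a(t)}\kappa\Big)x_1\zeta_1,
\qquad d=a(t)\,x_1^+\zeta_1.
\]
Here $d(T)\notin H^{3/2}(\Omega)$, so exceptional loads exist. This load is optimal for the data $(\varphi_d,d_d,l_d)=(\varphi,d,l)$. Hence Theorem~\ref{thm:control}(i) does not hold for every reference load. Since $l\in\cW$, the example also shows that the zero load does not satisfy \eqref{eq:uniform}.

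\subsection{A front that turns back}
Let $\zeta\in C_c^\infty(\ito)$ take values in $[0,1]$ and equal $1$ near $(T/2,0)$. We choose
\[
\varphi=\zeta\cdot\Big(\frac r\beta+x_1-\Big(t-\frac T2\Big)^2\Big).
\]
For $x$ near $0$ we have $\psi^+=(x_1-(t-T/2)^2)^+$, and thus $\int_I\psi^+dt=\frac43(x_1^+)^{3/2}$. From $\kappa(\psi^+-d)\le\partial_td\le\kappa\psi^+$ we obtain
\[
\tfrac43\kappa\exp(-\kappa T)\,(x_1^+)^{3/2}\le d(T,x)\le\tfrac43\kappa\,(x_1^+)^{3/2}.
\]
So $d(T)$ vanishes for $x_1\le0$, while $d(T)/x_1^2$ is not square integrable near $0$. By Hardy's inequality, $d(T)\notin H^2(\Omega)$. In this example the damage is continuously differentiable across $\{x_1=0\}$ near $0$, yet a single reversal of the front already excludes $s=2$.

\begin{thebibliography}{99}
\bibitem{Freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.}, 1:910--925, 1973.
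\end{thebibliography}

\end{document}
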